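# Accepted beliefs as unions of belief sets: how far can big steps be avoided?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies probabilities and belief functions that give positive mass to each of $n$ states, an event being accepted in a context when it is more believed there than its negation. If accepted beliefs are deductively closed in every context, some state has mass at most $2^{1-n}$. We measure what is gained by allowing them to be a union of $k$ closed sets. For probabilities whose masses are all at least $\beta^{-n}$, with $\beta>1$ fixed and $n$ large, there is a threshold $\beta^*$ between $4/3$ and $6^{1/3}<1.82$. One closed set suffices for $\beta\ge2$. For $\beta^*<\beta<2$, the least possible $k$ is at least linear and at most polynomial in $n$. For $\beta<\beta^*$ it is exponential. Belief functions under geometric conditioning have no such threshold: for every $\beta>1$, a number of closed sets independent of $n$ is achievable.

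## 1 INTRODUCTION

Numerical confidence and logical closure are hard to reconcile. Dubois, Fargier and Prade (1998, 2004) made this precise by requiring that, in every context, the events more believed than their negations form a deductively closed set, or belief set. The probabilities that comply are the big-stepped ones (Snow 1994; Benferhat et al. 1997), in which each state, apart from a possible tie at the bottom, outweighs all the following ones together. Belief functions are restricted in much the same way. The 1998 paper ends by suggesting a weaker requirement, namely that accepted beliefs form a *union* of closed sets.

Any monotonic measure meets this requirement if enough closed sets are allowed, so the value of the suggestion depends on how many are needed. On $n$ states of positive probability, a big-stepped distribution needs one, but makes some state as improbable as $2^{1-n}$. The uniform distribution has no such state, but needs about $2^n/\sqrt n$ closed sets. Two questions arise:

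- can a moderate number of closed sets improve the rate $2^{-n}$, and if so, how far?
- do belief functions benefit more than probabilities?

For probabilities, we show that $k$ closed sets force a state of probability at most $2^{k-n}$, so that a sublinear number leaves the rate unchanged. Our main result is a construction in which polynomially many closed sets do change it. The construction reaches every rate $\beta^{-n}$ with $\beta$ above a constant $\beta^*<1.82$, and it is optimal in this respect: below the same constant, exponentially many closed sets are necessary. We characterize $\beta^*$ as an infimum over finite integer sequences and bound it, but do not determine its value. For belief functions under geometric conditioning, every fixed $\beta>1$ can be reached with a bounded number of closed sets.

The closest results are the characterizations cited above, which treat a single closed set. Later work on probabilistic acceptance, such as (Leitgeb 2014; Flaminio et al. 2025; Mierzewski 2025), keeps a single closed set and lets the acceptance threshold depend on the probability. Covering an inconsistent body of beliefs by several consistent theories is discussed by Schotch and Jennings (1989) and Kyburg (1997). The arithmetic problem met below is related to Erdős's distinct subset sums problem, of which Costa et al. (2021) study a different relaxation. We know of no earlier bounds for the trade-off considered here. Borrowed techniques are credited where they are used.

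Section 2 gives the definitions. Section 3 proves two lower bounds for probabilities and introduces $\beta^*$. Section 4 contains the construction and the resulting classification. Section 5 treats belief functions.

## 2 BACKGROUND

### 2.1 CONFIDENCE MEASURES AND THEIR RANGE

Let $S$ be a set of $n$ states. A belief function has the form $f(A)=\sum_{F\subseteq A}m(F)$, where $m\ge0$ and $m(\emptyset)=0$ (Shafer 1976). It is a probability when only singletons carry mass. Our notions are invariant under scaling, so we do not require $f(S)=1$. Logarithms are in base 2 unless indicated.

**Definition 1.** *A belief function $f$ is regular if $f(\{s\})>0$ for every state $s$. Its range is then*
$$R(f)=\frac{f(S)}{\min_s f(\{s\})}.$$

Thus $R(f)\le\beta^n$ says that, after normalization, every state has mass at least $\beta^{-n}$. Three properties of a regular $f$ follow directly from the formula for $f$:

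- $f$ is strictly increasing under inclusion;
- $f(A\cup B)\ge f(A)+f(B)$ for disjoint $A,B$;
- the increment $f(A)-f(A\setminus\{s\})$ is nondecreasing in $A$.

### 2.2 ACCEPTED BELIEFS AND KERNELS

A *context* is a nonempty event $C$. A subset $A$ of $C$ *wins* in $C$ if $f(A)>f(C\setminus A)$. Two disjoint sets cannot both win. Following Dubois, Fargier and Prade, an event $A$ is *accepted* in $C$ when $A\cap C$ wins. For a probability this means $P(A\mid C)>1/2$. For a belief function it corresponds to geometric conditioning.

**Definition 2.** *A kernel of $C$ is a minimal winning subset of $C$. We denote by $\kappa(f)$ the largest number of kernels of any context.*

A deductively closed set of events consists of all supersets of one event. The accepted events are the supersets of the kernels, and a closed set of accepted events contains at most one kernel. So $\kappa(f)$ is the least $k$ such that, in every context, the accepted beliefs are a union of at most $k$ closed sets. Restricting $f$ to a subset of $S$ increases neither $\kappa$ nor $R$.

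The case $\kappa(f)=1$ is that of context-tolerant acceptance functions. Their big-stepped form (Dubois et al. 1998, Section 5) has the following numerical consequence, which is our point of comparison.

**Proposition 1.** *If $f$ is a regular belief function with $\kappa(f)=1$, then $R(f)\ge2^{n-1}$.*

**Proof.** Let $|C|\ge3$. Suppose that its kernel contains two states $s,s'$, and let $u$ be a third state of $C$. None of $\{s\}$, $\{s,u\}$ and their complements in $C$ contains the kernel. So both sets tie with their complements, contrary to strict monotonicity. The kernel is therefore a singleton $\{s\}$, and $f(C)>2f(C\setminus\{s\})$. Starting from $S$, remove such states until two remain. The remaining pair has value at least $2\min_s f(\{s\})$. The case $n=1$ is trivial. ∎

A *split* of a set $C$ is a vector $x$ with entries $\pm1$ on $C$ and $0$ elsewhere. For a probability with weight vector $w$, the positive part of $x$ wins in $C$ if and only if $w\cdot x>0$.

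We shall use the following *leading digit rule*. If $D_1,\dots,D_J$ are integers of absolute value at most $Q-1$, not all zero, then $\sum_jD_jQ^{J-j}$ is nonzero and has the sign of the first nonzero $D_j$.

## 3 LOWER BOUNDS FOR PROBABILITIES

### 3.1 FEW CLOSED SETS

We first show that each additional closed set lowers the bound of Proposition 1 by at most a factor of two. The count of kernels in the proof is in the spirit of Isbell's (1956) count of minimal winning coalitions in majority games.

**Theorem 1.** *Every regular probability $P$ on $n$ states satisfies $R(P)\ge2^{\,n-\kappa(P)}$.*

**Proof.** Let $s_0$ be a state of least weight $\mu$. A *near tie* is a pair $(A,B)$ of disjoint subsets of $S\setminus\{s_0\}$ with $|P(A)-P(B)|<\mu$. Choose one with $|A|+|B|$ maximal, allowing $(\emptyset,\emptyset)$. We claim that
$$|A|+|B|+1\le\kappa(P).\tag{1}$$

This is clear if both sets are empty. Otherwise both are nonempty, and we consider the context $A\cup B\cup\{s_0\}$. Here $A$ does not win, while $A\cup\{b\}$ wins for each $b\in B\cup\{s_0\}$. Choose a kernel inside each of these sets. It must contain $b$, so we obtain a list of $|B|+1$ distinct kernels. In the same way, the sets $B\cup\{a\}$ with $a\in A\cup\{s_0\}$ give a list of $|A|+1$ distinct kernels.

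Since $\{s_0\}$ does not win, a kernel on both lists has the form $\{a,b\}$ with $a\in A$ and $b\in B$. Each list has one kernel per index, so two different common kernels would be disjoint, which is impossible. The lists thus share at most one kernel, and (1) follows.

Let $U=S\setminus(A\cup B\cup\{s_0\})$. By (1), $|U|\ge n-\kappa(P)$. Suppose that two distinct subsets of $U$ have weights differing by less than $\mu$. Removing their intersection gives a nonempty near tie $(A',B')$ inside $U$. Orient the pairs so that $P(A)\ge P(B)$ and $P(A')\le P(B')$. Then $(A\cup A',B\cup B')$ is a larger near tie, a contradiction.

The weights of the $2^{|U|}$ subsets of $U$ are therefore at least $\mu$ apart. Hence $P(S)\ge P(U)+\mu\ge2^{|U|}\mu$. ∎

### 3.2 THE CRITICAL RATE

**Definition 3.** *A seed is a sequence $a=(a_1,\dots,a_\ell)$ of positive integers, $\ell\ge1$. A split $x$ of a subset of $\{1,\dots,\ell\}$ is balanced if $a\cdot x=0$. Let $t(a)\ge1$ be the largest number of balanced splits of any one subset, the empty subset included. Put $W(a)=1+\sum_ia_i$. The critical rate is*
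$$\beta^*=\inf_a\ \big(t(a)\,W(a)\big)^{1/\ell},$$
*the infimum being over seeds of all lengths $\ell$.*

The big-stepped seed $(1,2,\dots,2^{\ell-1})$ has $tW=2^\ell$, and the uniform seed $(1,\dots,1)$ has $tW=2^{\ell+o(\ell)}$. Neither extreme is optimal.

**Proposition 2.** $4/3\le\beta^*\le6^{1/3}$.

**Proof.** The lower bound is a standard count of pairs with equal sums. Subset sums take at most $W(a)$ values, so by the Cauchy–Schwarz inequality at least $4^\ell/W(a)$ ordered pairs $(A,B)$ have equal sums. Such a pair is determined by its symmetric difference $C$, a balanced split of $C$, and the set $A\cap B$ outside $C$. Hence
$$\frac{4^\ell}{W(a)}\le t(a)\sum_C2^{\ell-|C|}=t(a)\,3^\ell.$$

For the upper bound, take $a=(1,1,1,2,4,8)$, so that $W(a)=18$. A subset with a balanced split has even total weight, so it contains either none or two of the entries 1. Different splits of a set of distinct powers of two have different signed sums, and these are nonzero if the set is nonempty. In the first case the subset must therefore be empty. In the second, fixing the sign of one entry 1 leaves at most one choice for all other signs. So $t(a)=2$, and $\beta^*\le36^{1/6}=6^{1/3}$. ∎

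**Theorem 2.** *Every regular probability $P$ on $n$ states satisfies*
$$\kappa(P)\,R(P)\ge\frac{(\beta^*)^n}{8n}.$$

**Proof.** Let $w$ be the weight vector, $\mu$ its least entry, and $k=\kappa(P)$. We first show that a context $C$ has at most $4k$ splits with $|w\cdot x|<\mu$.

If $0<w\cdot x<\mu$, the positive part of $x$ is a kernel, because changing a sign from $+$ to $-$ lowers $w\cdot x$ by at least $2\mu$. By symmetry, at most $2k$ splits have $0<|w\cdot x|<\mu$.

Now fix a lightest state $s$ of $C$. Suppose that $w\cdot x=0$ and $x_s=-1$, and let $A$ be the positive part of $x$. Then $A\cup\{s\}$ wins with margin $2w_s$. Deleting any of its states lowers the margin by at least $2w_s$, so it is a kernel. This kernel determines $x$. By symmetry, at most $2k$ splits have $w\cdot x=0$.

Define a seed of length $n$ by $a_s=\lfloor nw_s/\mu\rfloor$. Every split satisfies $|a\cdot x-(n/\mu)\,w\cdot x|<n$, so $a\cdot x=0$ implies $|w\cdot x|<\mu$. Thus $t(a)\le4k$. Also $W(a)\le1+nR(P)\le2nR(P)$. The result follows from $t(a)W(a)\ge(\beta^*)^n$. ∎

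## 4 PROBABILITIES WITH POLYNOMIALLY MANY KERNELS

### 4.1 THE CONSTRUCTION

Theorem 2 says that a probability with few kernels yields a good seed. The converse is less direct. One may stack copies of a seed at decreasing orders of magnitude, but the balanced splits of the copies then multiply, and the number of kernels becomes exponential.

We prevent this by inserting a check digit after each block of states. Each check digit is a random linear function of *all* the states seen so far, so a tie has to pass a new test at every block. This device comes from tree codes (Schulman 1996). Reducing a large list to a few linearly independent vectors is an idea from list decoding (Zyablov and Pinsker 1981). Here the checks must be carried by the weights themselves and must work in all contexts at once.

**Theorem 3.** *For every $\beta>\beta^*$ there is a constant $c$ such that, for all sufficiently large $n$, some regular probability $P$ on $n$ states has $R(P)\le\beta^n$ and $\kappa(P)\le n^c$.*

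**Proof.** Choose a seed $a$ of length $\ell$ with $\gamma=(t(a)W(a))^{1/\ell}<\beta$. Choose $\theta\in(1,2]$ with $\theta^2\gamma<\beta$, and an integer $r$ with $\theta^r\ge72$. These choices do not depend on $n$.

Let $L=q\ell$ be the least multiple of $\ell$ with $\theta^L\ge4n$. Then $L=O(\log n)$ and $2^L\le\theta^{rL}=O(n^r)$. Take $n$ large enough that $r\le L\le n$. Put $J=\lceil n/L\rceil$ and $n'=JL\le n+L\le2n$. It suffices to obtain the stated bounds on $n'$ states and then restrict to $n$ of them.

*Step 1: the weights.* Let $b$ be the seed of length $L$ with entries $a_iW(a)^u$, for $1\le i\le\ell$ and $0\le u<q$. By the leading digit rule, a split is balanced for $b$ exactly when each of its $q$ pieces is balanced for $a$. Hence
$$t(b)\le T:=t(a)^q,\qquad W(b)=V:=W(a)^q,\qquad TV=\gamma^L.$$
Put
$$N=\lceil\theta^LT\rceil,\qquad G=n'N,\qquad Q=GV.$$

List the states in $J$ consecutive blocks of length $L$, and let $S_j$ be the union of the first $j$ blocks. For each $j$ take a vector $h_j\in\{0,\dots,N-1\}^{S_j}$, to be chosen in Step 3. Define linear forms
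$$d_j(x)=b\cdot x|_{\text{block }j},\qquad e_j(x)=h_j\cdot x|_{S_j},\qquad D_j=Gd_j+e_j,$$
and define the weights $w$ of $P$ by
$$w\cdot x=\sum_{j=1}^JD_j(x)\,Q^{J-j}.$$
All weights are positive integers.

If $x$ has entries in $\{-1,0,1\}$, then $|e_j(x)|\le G-1$ and $|d_j(x)|\le V-1$. Consequently:

- $|D_j(x)|\le Q-1$, so the leading digit rule applies to $w\cdot x$;
- $D_j(x)=0$ if and only if $d_j(x)=e_j(x)=0$.

In particular, the total weight is less than $Q^J$. Since $Q\le4n\,\theta^LTV\le(\theta^2\gamma)^L$, for large $n$ we have
$$R(P)\le(\theta^2\gamma)^{n+L}\le\beta^n,$$
whatever the vectors $h_j$.

*Step 2: from kernels to ties.* For a context $C$, let $Z_j(C)$ be the set of splits of $C\cap S_j$ on which $D_1,\dots,D_j$ all vanish. The set $Z_0(C)$ contains just the zero vector.

Let $K$ be a kernel of $C$, and let $x$ be the split of $C$ with positive part $K$. The first nonzero digit $D_j(x)$ is positive. The first $j$ digits depend only on the coordinates in $S_j$, so $K\cap S_j$ also wins. By minimality, $K\subseteq S_j$. Thus $K$ is determined by $j$, a member of $Z_{j-1}(C)$ and a subset of block $j$. The number of kernels of $C$ is at most
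$$2^L\sum_{j=0}^{J-1}|Z_j(C)|.\tag{2}$$

*Step 3: choosing the check digits.* Fix integers $1\le j\le J$ and $g\ge1$. A nonzero vector on $S_j$ has *age* $j-u+1$ if its first nonzero coordinate is in block $u$. A *$(j,g)$-comb* is a tuple $(z_1,\dots,z_r)$ of nonzero vectors of the form $z_i=y_i-x$, where:

- $x,y_1,\dots,y_r$ are splits of one and the same subset of $S_j$;
- $d_1,\dots,d_j$ vanish on each of these splits;
- the first nonzero coordinates of $z_1,\dots,z_r$ are at distinct positions;
- the age $g_i$ of each $z_i$ lies in $[g,2g)$.

This definition does not involve the check digits. The comb *survives* if $e_u(z_i)=0$ for all $i\le r$ and $u\le j$.

There are at most $g^r$ choices of ages. Given the ages, a comb is determined by the restriction of $x$ to the last $\min(j,2g)$ blocks of $S_j$, together with the restriction of each $y_i$ to the last $g_i$ blocks. The former has at most $3^{2gL}$ values, a count which includes the choice of the subset being split. In each block, $y_i$ is a balanced split of the support of $x$ in that block, so its restriction has at most $T^{g_i}$ values. Hence there are at most $9^{gL}\,T^{\sum g_i}$ combs with the given ages.

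Choose all entries of all the $h_u$ independently and uniformly, and fix a comb. For $u\le j$, let $\rho_u$ be the number of $z_i$ whose first nonzero coordinate is in $S_u$. The restrictions of these vectors to $S_u$ are linearly independent, as they start at distinct positions. The equations $e_u(z_i)=0$ therefore determine $\rho_u$ entries of $h_u$ from the others, and they hold with probability at most $N^{-\rho_u}$. Since $\sum_u\rho_u=\sum_ig_i$, the comb survives with probability at most $N^{-\sum g_i}$.

We have $T/N\le\theta^{-L}$, $\sum g_i\ge rg$, $g\le2^g$ and $r\le L$. So the probability that some $(j,g)$-comb survives is at most
$$g^r\,9^{gL}\,\theta^{-Lrg}\le\left(\frac{2\cdot9}{72}\right)^{Lg}=4^{-Lg}.$$
The sum over $j$ and $g$ is at most $2J\,4^{-L}$, which is less than 1 because $2^L\ge4n$. Fix check digits for which no comb survives.

*Step 4: counting ties.* Consider a nonempty $Z_j(C)$ with $j\ge1$, and reduce it as follows. While at least two vectors remain, look at the first position where the remaining vectors disagree. Their signs at this position divide them into two classes. Keep a largest class, and record one vector of the other.

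Each round keeps at least half of the vectors. So the process ends with a single vector $x$ and at least $\log|Z_j(C)|$ recorded vectors $y$. The differences $y-x$ start at distinct positions, and $e_1,\dots,e_j$ vanish on them.

The ages of these differences lie in at most $1+\log J$ intervals $[g,2g)$ with $g$ a power of two. If one interval contained the ages of $r$ differences, these would form a surviving comb. Hence $\log|Z_j(C)|\le r(1+\log J)$, that is, $|Z_j(C)|\le(2J)^r$. By (2),
$$\kappa(P)\le2^LJ(2J)^r=O(n^{2r+1}).$$
The theorem follows with $c=2r+2$. ∎

### 4.2 THREE REGIMES

Let $\kappa_{\min}(n,\beta)$ be the least value of $\kappa(P)$ over regular probabilities on $n$ states with $R(P)\le\beta^n$. For fixed $\beta>1$ such probabilities exist when $n$ is large, since the uniform one has range $n$.

**Corollary 1.** *Fix $\beta>1$. For all sufficiently large $n$:*

- *if $\beta\ge2$, then $\kappa_{\min}(n,\beta)=1$;*
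- *if $\beta^*<\beta<2$, then $(1-\log\beta)\,n\le\kappa_{\min}(n,\beta)\le n^{c}$, where $c$ depends only on $\beta$;*
- *if $\beta<\beta^*$, then $\kappa_{\min}(n,\beta)\ge(\beta^*/\beta)^n/(8n)$.*

**Proof.** The weights $1,2,\dots,2^{n-1}$ give the first case. Theorems 1 and 3 give the second, and Theorem 2 the third. ∎

By Proposition 2, all three regimes occur. The construction also shows that the saving $\kappa(P)$ in the exponent of Theorem 1 is correct up to a power. In particular, it cannot be replaced by any power of $\log\kappa(P)$.

**Corollary 2.** *There is $\delta>0$ such that, for all sufficiently large $k$ and all $n\ge k$, some regular probability on $n$ states has $\kappa(P)\le k$ and $R(P)\le2^{\,n-k^\delta}$.*

**Proof.** Let $c\ge1$ be the constant of Theorem 3 for $\beta=1.9$. Apply that theorem on $\nu=\lfloor k^{1/c}\rfloor$ states, and scale the least weight to 1. Add $n-\nu$ states one at a time, each with weight one more than the current total. Each addition doubles $R+1$. A context containing an added state has its heaviest state as its only kernel. Hence $\kappa\le k$ and
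$$R\le(1.9^\nu+1)\,2^{n-\nu}\le2^{\,n+1-0.07\nu}.$$
Take $\delta=1/(2c)$. ∎

## 5 BELIEF FUNCTIONS

With one closed set, regular belief functions obey the same bound as probabilities (Proposition 1). With a large constant number of closed sets, the two classes separate.

### 5.1 BOUNDEDLY MANY KERNELS AT ANY EXPONENTIAL RATE

For a probability, two distinct events of equal weight yield two *disjoint* events of equal weight, by cancellation. A belief function need not cancel, so it can take few values and still never tie on disjoint events. As in the usual colouring of Kneser graphs, we use the fact that disjoint nonempty sets have different largest elements.

**Theorem 4.** *Let $d\ge2$ be an integer and $\Lambda=d\,2^d(d+1)^d$. For every $n$ there is a regular belief function $f$ on $n$ states with*
$$\kappa(f)\le2^{d^2},\qquad R(f)\le\Lambda^{\lceil n/d^2\rceil}.$$
*In particular, for every $\beta>1$ and all sufficiently large $n$, range at most $\beta^n$ is achievable with $\kappa(f)$ bounded in terms of $\beta$ alone.*

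**Proof.** Consider first one block of $d^2$ states, arranged in $d$ rows, with the states of each row numbered $1,\dots,d$. Put $M=(d+1)^d$ and
$$\varphi(A)=\sum_{i=1}^d(d+1)^{i-1}\max(A\cap\text{row }i),$$
where $\max\emptyset=0$. If $A$ and $B$ are disjoint and not both empty, then $\varphi(A)$ and $\varphi(B)$ differ in some digit in base $d+1$. Both lie in $[0,M-1]$, so they differ modulo $M$.

For a set $E$ of positive integers, inclusion–exclusion gives
$$\max E=\sum_{\emptyset\ne F\subseteq E}(-1)^{|F|+1}\min F.$$
Give each nonempty subset $F$ of row $i$ the mass in $\{1,\dots,M\}$ that is congruent to $(-1)^{|F|+1}(d+1)^{i-1}\min F$ modulo $M$. All other sets get mass zero. The resulting belief function $f_0$ is regular and integer valued, and it is congruent to $\varphi$ modulo $M$. So it takes different values on disjoint sets that are not both empty. Its total mass is at most $d(2^d-1)M\le\Lambda-1$.

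Now take $J=\lceil n/d^2\rceil$ blocks and set
$$f(A)=\sum_{j=1}^J\Lambda^{J-j}f_0(A\cap\text{block }j).$$
This is a regular belief function of range less than $\Lambda^J$. For $A\subseteq C$, the first block meeting $C$ contributes a nonzero digit to $f(A)-f(C\setminus A)$. By the leading digit rule, this block alone decides whether $A$ wins. All kernels of $C$ lie in it, so there are at most $2^{d^2}$ of them. Finally, restrict $f$ to $n$ states.

The last assertion holds because $\Lambda^{1/d^2}\to1$ as $d\to\infty$. ∎

### 5.2 THE REMAINING OBSTRUCTION

A fixed number of closed sets still forces an exponential range. To see this, we locate small kernels by a random partition, in a variant of the argument used for dual monotone formulas by Fredman and Khachiyan (1996).

**Theorem 5.** *Let $f$ be a regular belief function on $n$ states with $\kappa(f)\le k$, and put $h=\lceil\log_{4/3}(24k)\rceil$. Then*
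$$R(f)\ge(h/2)^{\lfloor(n-1)/(3h)\rfloor}.$$

**Proof.** We show that every event $X$ with $|X|>3h$ has a subset $Z$ such that
$$|X\setminus Z|\le3h,\qquad f(Z)\le2f(X)/h.\tag{3}$$
Starting from $S$, this can be applied $\lfloor(n-1)/(3h)\rfloor$ times and leaves a nonempty event, which proves the theorem.

Put $\eta=f(X)/h$. Start with $C=X$, and delete a state $s$ whenever $f(C)-f(C\setminus\{s\})>\eta$. This stops after fewer than $h$ deletions. Since increments are nondecreasing, deleting a state from any subset of the final context $C$ lowers its value by at most $\eta$.

Assign each state of $C$ independently and uniformly to one of three parts $Y_1,Y_2,Y_3$. At most one part wins, so the probability that $Y_1$ or $Y_3$ wins is at most $2/3$. For a kernel $K$, Markov's inequality gives
$$\Pr\big(|K\cap Y_1|\le1\big)\le4\,\mathbb E\big[4^{-|K\cap Y_1|}\big]=4(3/4)^{|K|},$$
and likewise for $Y_3$. Summed over both parts and over all kernels with more than $h$ states, these bounds total less than $8k(3/4)^h\le1/3$. So we can fix a partition such that:

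- neither $Y_1$ nor $Y_3$ wins;
- every kernel with more than $h$ states has at least two states in each of $Y_1$ and $Y_3$.

List $C$ with $Y_1$ first, then $Y_2$, then $Y_3$. Let $A$ be the shortest winning initial segment and $B$ the shortest winning final segment. By strict monotonicity, if $Y\subseteq C$ does not win, then $(C\setminus Y)\cup\{s\}$ wins for every $s\in Y$. Apply this to $Y_3$ and its first state, to $Y_1$ and its last state, and to $A^-$ and its last state, where $A^-$ is $A$ without its last state. We obtain, respectively,
$$|A\cap Y_3|\le1,\qquad|B\cap Y_1|\le1,\qquad|A\cap B|\le2.$$
Each inequality is trivial if the corresponding set $Y_3$, $Y_1$ or $A^-$ is empty.

Choose kernels $K\subseteq A$ and $K'\subseteq B$. Each has at most $h$ states, and they share at most two. For $Z=C\setminus(K\cup K')$ we have
$$f(K)>f(C\setminus K)\ge f(K'\setminus K)+f(Z)\ge f(K')-2\eta+f(Z).$$
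The same holds with $K$ and $K'$ exchanged. Adding the two inequalities gives $f(Z)<2\eta$. As $|X\setminus Z|\le3h$, this proves (3). ∎

**Corollary 3.** *Let $R_{\rm Bel}(n,k)$ be the infimum of the ranges of regular belief functions on $n$ states with $\kappa\le k$. There are absolute constants $c_1,c_2>0$ such that, for $16\le k\le2^n$,*
$$c_1\,\frac{n\log\log k}{\log k}\ \le\ \log R_{\rm Bel}(n,k)\ \le\ c_2\,\frac{n\log\log k}{\sqrt{\log k}}.$$

**Proof.** For the upper bound, use Theorem 4 with $d=\lfloor\sqrt{\log k}\rfloor$, noting that $d^2\le n$ and $\log\Lambda=O(d\log d)$. For the lower bound, note that $h=\Theta(\log k)$ and $h/2\ge\log k$ in Theorem 5. That theorem gives the bound when $n>3h$. When $n\le3h$, it follows from $R(f)\ge n\ge\log k$. ∎

## 6 SUMMARY AND CONCLUSIONS

We have measured how much the negative results of Dubois, Fargier and Prade improve when one belief set is replaced by a union of belief sets, for measures that give positive mass to every state. For probabilities, a sublinear number of closed sets leaves the exponential rate of big steps unchanged. A polynomial number lowers the base of the exponential from 2 to any value above $\beta^*$, and no subexponential number lowers it below $\beta^*$. In particular, a probability whose accepted beliefs are always covered by subexponentially many closed sets has a state of probability at most $(3/4)^{n-o(n)}$.

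Belief functions under geometric conditioning gain much more. A bounded number of closed sets still forces an exponential range, but the base can be brought arbitrarily close to 1 by raising the bound. The similarity of the two theories under strict deductive closure thus disappears once closure is relaxed.

Several quantities remain undetermined: the value of $\beta^*$ in $[4/3,\,6^{1/3}]$, the behaviour at $\beta=\beta^*$, the degree of the polynomial in Corollary 1, and the correct power of $\log k$ in Corollary 3. The construction of Theorem 3 is probabilistic, and an explicit one would be of interest.
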